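# Heavy tails identify dependent competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent lifetimes of a competing risks model are not identifiable in general. We show that they become identifiable, without covariates and without parametric margins, when their tails are of Hall's Pareto type. With two causes whose Pareto scales differ, the unknown survival copula may be any extreme value copula with an analytic Pickands function. With any number of causes it may be Gaussian, under an explicit open condition. In the first case we estimate the latent extreme value indices from censored data. For a parametric copula the rate is, up to logarithms, the one attainable with a known copula. Over a nonparametric analytic class the minimax rate is $n^{-(c+o(1))/\log\log n}$, and we compute $c$.

## 1. Introduction

A lifetime that can end for $K$ different reasons is often modelled as the smallest of $K$ latent lifetimes $T_1,\dots,T_K$. Let $X=\min_k T_k$, let $\mathcal C$ be the index of the minimum, and let $C$ be an independent censoring time. One observes $n$ independent copies of
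$$Z=\min(X,C),\qquad \xi=\mathcal C\,\mathbb I_{X\le C}.$$

Two upper tails are attached to cause $k$:
$$\bar F^{(k)}(t)=\mathbb P(X>t,\ \mathcal C=k)\qquad\text{and}\qquad S_k(t)=\mathbb P(T_k>t).$$
Worms and Worms (2018) estimated the extreme value index of the first, allowing dependence between causes. They set the second aside, in part because of the theorem of Tsiatis (1975): the same data can always be produced by independent risks. Yet $S_k$ is the target whenever the competing event is a nuisance, as in dependent censoring, or could be removed. Methods for censored extremes reach it by assuming independence (Einmahl et al., 2008; Beirlant et al., 2019; Bladt and Rodionov, 2023; Necir et al., 2026). Stupfler (2019) examines the effect of dependence on such methods.

There are three main ways around Tsiatis's theorem. One can take the copula as known (Zheng and Klein, 1995). One can use covariates (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Tedesco, 2026). Or one can specify at least one margin parametrically (Czado and Van Keilegom, 2023; Wang, 2023). The closest precedent for our work is of the third kind: Emoto and Matthews (1990) identify a nonparametric extreme value survival copula when both margins are exactly Weibull. Gueye et al. (2026) study identification within a structural class of max-stable survival copulas. Apart from common-shock models with observed ties, we know of no result without covariates in which the copula is unknown and both margins are nonparametric.

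We show that a familiar assumption of extreme value statistics can replace the parametric margins. It is the condition of Hall (1982),
$$S_k(t)=(t/\sigma_k)^{-\alpha_k}\bigl(1+O(t^{-\beta})\bigr),\tag{1}$$
which leaves $S_k$ free on every bounded interval. The latent extreme value index is then $1/\alpha_k$.

The idea is as follows. In the time $s=\log t$, the vector of latent cumulative hazards approaches a straight line exponentially fast. If the scales $\sigma_k$ differ, this line misses the origin, so the direction of the vector converges only at speed $1/s$. The observable hazards therefore contain a power series in $1/s$, which the remainders in (1) cannot alter. A Hill-type estimator sees this series as bias. We prove that it determines the joint law of the latent lifetimes. Limits at the ends of the time axis were used for identification by Czado and Van Keilegom, and analytic continuation by Abbring and van den Berg.

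Section 2 states the results, Section 3 gives examples, and Section 4 discusses their limits. The proofs occupy Section 5 and the Appendix.

## 2. Assumptions and statement of the results

The $T_k$ are positive, with continuous and positive survival functions. Put $u_k(s)=-\log S_k(e^s)$. The variables $E_k=u_k(\log T_k)$ are standard exponential, and their dependence is described by
$$\ell(x)=-\log\mathbb P(E_1>x_1,\dots,E_K>x_K).$$
A *model* is a pair $(\ell,u)$. The law of $C\in(0,\infty]$ is unknown, and $\mathbb P(C>t)>0$ for all $t$.

### 2.1 Identification

Our tail condition is weaker than (1), with $\mu_k=\log\sigma_k$.

**(H)** $u_k(s)=\alpha_k(s-\mu_k)+r_k(s)$, where $\alpha_k>0$ and $r_k(s)=O(s^{-N})$ for every $N$ as $s\to\infty$.

A Pickands function is a convex function $A$ on $[0,1]$ with $\max(w,1-w)\le A(w)\le1$. These functions describe all bivariate extreme value copulas (Pickands, 1981), and $A\equiv1$ is independence.

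**(E)** $K=2$ and $\ell(x,y)=(x+y)A\bigl(y/(x+y)\bigr)$, where $A$ is a Pickands function that is real analytic on $(0,1)$.

**Theorem 1.** *Among the models satisfying (H), (E) and $\mu_1\ne\mu_2$, the law of $(Z,\xi)$ determines $A$ on $[0,1]$ and $S_1,S_2$ on $(0,\infty)$. It therefore determines the joint law of $(T_1,T_2)$.*

Each of the three assumptions is needed. We call a model *Pareto* if $u_k(s)=\alpha_k(s-\mu_k)_+$. We call $A$ *interior* if it is analytic on $[0,1]$, with $A''>0$ and $|A'|<1$ there.

**Proposition 1.** *Consider a Pareto model with an interior $A$. In each of the following cases there is a second model that gives the same law to $(Z,\xi)$ and has $\alpha_k^*\neq\alpha_k$ for $k=1,2$.*

*(i) If $\mu_1=\mu_2$, it can be taken Pareto with independent risks.*

*(ii) If $\mu_1\ne\mu_2$, it can be taken with $A^*\in C^\infty[0,1]$, $\mu^*=\mu$, and $r_k^*(s)=0$ for large $s$.*

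*(iii) If $\mu_1\ne\mu_2$ and $N$ is given, it can be taken with $A^*$ analytic, $\mu^*=\mu$, and $r_k^*(s)=O(s^{-N})$.*

The phenomenon is not confined to two causes or to extreme value copulas.

**Theorem 2.** *Let $K\ge2$. Consider the models that satisfy (H) with distinct $\alpha_1,\dots,\alpha_K$ and have a Gaussian copula with a nonsingular correlation matrix $\Sigma$, such that all coordinates of $\Sigma^{-1}(\sqrt{\alpha_1},\dots,\sqrt{\alpha_K})^\top$ are positive. Among these models, the law of $(Z,\xi)$ determines $\Sigma$ and $S_1,\dots,S_K$.*

The positivity condition is that of Savage (1962). Under it, every cause keeps a positive share of the failures in the tail.

### 2.2 Estimation

We now assume (E) and write $\theta=(\alpha,\mu,A)$. The parameter set is $\Theta=\mathcal K\times\mathcal A$, where:

- $\mathcal K$ is a compact subset of $\{(\alpha,\mu)\in(0,\infty)^2\times\mathbb R^2:\mu_1\ne\mu_2\}$;
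- $\mathcal A$ is a set of Pickands functions analytic on $(0,1)$, compact for locally uniform convergence of all derivatives on $(0,1)$.

Fix $\beta,B>0$, and $s_0>0$ larger than every $\mu_k$ allowed by $\mathcal K$. We consider all models with $\theta\in\Theta$ and
$$|r_k(s)|\le Be^{-\beta s}\qquad(s\ge s_0).\tag{2}$$
The censoring law is fixed, with $\mathbb P(C>t)\asymp t^{-\alpha_C}$ as $t\to\infty$. Any $\alpha_C\ge0$ is allowed, so censoring may be absent or arbitrarily strong. Put
$$\alpha_F=\ell(\alpha_1,\alpha_2),\qquad \kappa=\kappa(\theta)=\frac{\beta}{2\beta+\alpha_F+\alpha_C},\qquad w_0=\frac{\alpha_2}{\alpha_1+\alpha_2}.$$

The estimator fits the functions
$$h_k^\theta(s)=\alpha_k\,\partial_k\ell\bigl(\alpha_1(s-\mu_1),\alpha_2(s-\mu_2)\bigr)\tag{3}$$
to the cause-specific hazards. For an integer $i$, let $Y_i$ be the number of observations with $\log Z>i+1$, and form the Nelson–Aalen increment
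$$\widehat\Delta_k(i)=\sum_{j:\ i<\log Z_j\le i+1}\frac{\mathbb I_{\xi_j=k}}{\#\{j':Z_{j'}\ge Z_j\}}.$$
Let $i(\theta)$ be the smallest integer $i\ge s_0$ such that
$$\Bigl|\widehat\Delta_k(i')-\int_{i'}^{i'+1}h_k^\theta\Bigr|\le\frac{2\log n}{\sqrt{Y_{i'}}}\quad\text{for }k=1,2\text{ and all integers }i'\ge i\text{ with }Y_{i'}\ge\log^2n.\tag{4}$$
We define $\widehat\theta=(\widehat\alpha,\widehat\mu,\widehat A)$ as a measurable minimiser of $i(\theta)$ over $\Theta$. This rule, in the spirit of Lepski (1990), does not use $\beta$, $B$ or $\alpha_C$.

To make the results locally uniform, we let the $n$-th sample come from a model with parameter $\theta_n=(\alpha_n,\mu_n,A_n)$. The remainders may vary with $n$ subject to (2). We say that *the models tend to* $\theta$ if $\theta_n\to\theta$.

**Proposition 2.** *If the models tend to $\theta$, then $(\widehat\alpha,\widehat A)\to(\alpha,A)$ in probability. If $A\not\equiv1$, then also $\widehat\mu\to\mu$.*

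We call $\mathcal A=\{A_\tau:\tau\in\mathcal T\}$ a *regular family* if:

- $\mathcal T$ is a compact subset of an open set $\mathcal O\subset\mathbb R^p$, and $A_\tau(w)$ is analytic on $\mathcal O\times(0,1)$;
- on $\mathcal T$, the map $\tau\mapsto A_\tau$ is one-to-one and $A_\tau\not\equiv1$;
- for each $\tau\in\mathcal T$, the functions $\partial A_\tau/\partial\tau_j$ are linearly independent and tend to $0$ at $w=0$ and $w=1$.

In this case we identify $\theta$ with $(\alpha,\mu,\tau)$.

**Theorem 3.** *Let $\mathcal A$ be a regular family and $\theta\in\Theta$.*

*(i) There is $q<\infty$ such that, whenever the models tend to $\theta$,*
$$|\widehat\theta-\theta_n|=O_{\mathbb P}\bigl(n^{-\kappa(\theta_n)}\log^qn\bigr).$$

*(ii) Let $(\alpha,\mu)$ be interior to $\mathcal K$. There is $c>0$ such that, for every estimator $\widetilde\alpha_k$, some sequence of models tending to $\theta$, with $A_n=A$, satisfies*
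$$\liminf_n\mathbb P\bigl(|\widetilde\alpha_k-\alpha_{k,n}|\ge cn^{-\kappa}\bigr)\ge1/4.$$

Not knowing the copula parameter thus costs at most a power of $\log n$.

**Corollary 1.** *Fix a model in the setting of Theorem 3. Let $p_n\to0$, $S_k(x_n)=p_n$ and $\widehat x_n=e^{\widehat\mu_k}p_n^{-1/\widehat\alpha_k}$. Then*
$$\log(\widehat x_n/x_n)=O_{\mathbb P}\bigl(n^{-\kappa}\log^qn\,\log(1/p_n)+p_n^{\beta/\alpha_k}\bigr).$$

For the nonparametric result, let $D$ be the disc $|w-\frac12|<R$, with $R>\frac12$. Put
$$\chi(w)=\frac{R\,(w-w_0)}{R^2-(w_0-\frac12)(w-\frac12)},\qquad g_1=-\log|\chi(0)|,\qquad g_2=-\log|\chi(1)|.$$
The map $\chi$ sends $D$ onto the unit disc. So $g_1$ and $g_2$ are the values at $0$ and $1$ of the Green function of $D$ with pole $w_0$.

**Theorem 4.** *Fix $B'>1$, and let $\mathcal A$ consist of all Pickands functions with a holomorphic extension to $D$ bounded by $B'$. Let $\theta\in\Theta$ satisfy $A''(w_0)>0$, and let $\varepsilon>0$.*

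*(i) Whenever the models tend to $\theta$,*
$$\mathbb P\Bigl(|\widehat\alpha_k-\alpha_{k,n}|\le n^{-(\kappa g_k-\varepsilon)/\log\log n}\Bigr)\to1.$$

*(ii) Suppose that $(\alpha,\mu)$ is interior to $\mathcal K$, and that $A$ is interior and holomorphic near $\overline D$, with $\max_{\overline D}|A|<B'$. For every estimator $\widetilde\alpha_k$, some sequence of models tending to $\theta$ satisfies*
$$\liminf_n\mathbb P\Bigl(|\widetilde\alpha_k-\alpha_{k,n}|\ge n^{-(\kappa g_k+\varepsilon)/\log\log n}\Bigr)\ge1/2.$$

This class $\mathcal A$ is compact by Montel's theorem. The rate is slower than every negative power of $n$ and faster than every negative power of $\log n$.

## 3. Examples

**Margins and copulas.** Condition (H) holds for the Pareto, Burr, Fréchet and log-logistic laws, and for any continuous law with the same tail as one of them. Applying the results to $e^{T_k}$ covers lifetimes whose hazard rates approach positive constants exponentially fast.

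Condition (E) holds for the Gumbel–Hougaard, Galambos and Hüsler–Reiss survival copulas. It also holds for the infinite-dimensional class of correlated stable frailty models
$$\ell(x,y)=\int_0^1\bigl(vx^\tau+(1-v)y^\tau\bigr)^{1/\tau}\nu(dv),$$
where $\tau\ge1$ and $\nu$ is any finite measure that makes $\ell(1,0)=\ell(0,1)=1$. Every Pickands function is the uniform limit of its Bernstein polynomials, which satisfy (E). The functions $1-\tau w(1-w)$, $0<\tau<1$, are interior.

**A shared stable frailty.** Take $\ell(x)=(\sum_kx_k^\tau)^{1/\tau}$ with $\tau\ge1$ and any $K$ (Hougaard, 1986). Put $\alpha_F=\ell(\alpha)$ and $\pi_k=(\alpha_k/\alpha_F)^\tau$. Let $\bar\mu$ and $v$ be the mean and variance of the $\mu_k$ under the weights $\pi_k$. With $h_k$ defined as in (3), Taylor expansion gives
$$-\log\mathbb P(X>e^s)=\alpha_F\Bigl(s-\bar\mu+\frac{(\tau-1)v}{2s}\Bigr)+O(s^{-2}),$$
$$h_k(s)=\alpha_F\pi_k\Bigl(1-\frac{(\tau-1)(\mu_k-\bar\mu)}{s}\Bigr)+O(s^{-2}).$$
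By Lemma 1 below, the data determine these coefficients, and hence $(\tau-1)v$ and $(\tau-1)^2v$. Among models whose scales are not all equal, they therefore determine $\tau$ and $\alpha_k=\alpha_F\pi_k^{1/\tau}$.

For $K=2$ and $\alpha_1=\alpha_2=\tau=2$, the latent extreme value index is $0.5$. The cause-specific index of Worms and Worms is $1/\alpha_F\approx0.35$. Treating the other cause as independent censoring targets $1/(\pi_k\alpha_F)\approx0.71$.

**Tsiatis's independent model.** Under (H) and (E), write $h_k(s)=d_k+d_k'/s+O(s^{-2})$. By Lemma 1, the independent model that reproduces the data has margins equivalent to a constant times $t^{-d_k}(\log t)^{-d_k'}$. If $\mu_1\ne\mu_2$ and $A''(w_0)>0$, then $d_k'\ne0$, so these margins violate (H). This is how Theorem 1 and Tsiatis's theorem coexist.

## 4. Conclusion

A condition on the tails alone can replace parametric margins in the identification of dependent competing risks. For two causes with an extreme value survival copula, we have also determined how accurately the latent indices can be estimated.

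The identification takes place at infinity and needs unbounded follow-up. As the last example shows, the absence of logarithmic factors in (H) is a substantive assumption, which the data cannot confirm. Our results are asymptotic, and we have not studied finite samples. We have not treated nonparametric copulas for $K\ge3$, or Gaussian copulas under which some cause is negligible in the tail.

## 5. Proofs

The letter $c$ denotes positive constants that may change from line to line. The cause-specific cumulative hazards in logarithmic time are given by
$$d\Lambda_k(s)=\frac{\mathbb P(\log X\in ds,\ \mathcal C=k)}{\mathbb P(\log X\ge s)}=\frac{\mathbb P(\log Z\in ds,\ \xi=k)}{\mathbb P(\log Z\ge s)}.$$
They are determined by the law of $(Z,\xi)$, and they determine the law of $(X,\mathcal C)$. Their sum is $\Lambda=\ell(u)$.

We use two general lemmas, proved in the Appendix. In both, $\ell$ is smooth on the open orthant, and $h_k$ is defined as in (3) with $K$ arguments.

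**Lemma 1.** *Ties between the $T_k$ have probability zero, and $d\Lambda_k=\partial_k\ell(u)\,du_k$ wherever all the $u_j$ are positive. Assume also (H), and that the first two derivatives of $\ell$ are bounded within distance $1$ of the points $(\alpha_j(s-\mu_j))_j$, $s$ large. Then, uniformly in $0\le x\le1$,*
$$\Lambda_k(s+x)-\Lambda_k(s)=\int_s^{s+x}h_k+O\Bigl(\max_j\sup_{[s,s+1]}|r_j|\Bigr).$$

**Lemma 2.** *If $\ell$ is strictly increasing in each variable, then $\ell$ and the law of $(X,\mathcal C)$ determine $u$.*

For $K=2$, Lemma 2 is essentially the theorem of Zheng and Klein (1995).

Under (E), put $w=y/(x+y)$. Then $\partial_k\ell(x,y)=a_k(w)$, where
$$a_1=A-wA',\qquad a_2=A+(1-w)A',\qquad a_1'=-wA'',\qquad a_2'=(1-w)A''.$$
These functions are monotone, take values in $[0,1]$, and satisfy $a_1(0+)=a_2(1-)=1$. Being analytic, they cannot vanish in $(0,1)$. Both lemmas therefore apply, and Lemma 1 holds uniformly over $\Theta$ under (2).

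### 5.1 Proof of Theorem 1

We have $h_k^\theta=\alpha_k\,a_k\circ w_\theta$, where
$$w_\theta(s)=\frac{\alpha_2(s-\mu_2)}{\alpha_1(s-\mu_1)+\alpha_2(s-\mu_2)}.$$
Since $\mu_1\ne\mu_2$, this is a Möbius map. It sends $\infty,\mu_2,\mu_1$ to $w_0,0,1$. Hence $b_k^\theta(z)=h_k^\theta(1/z)$ is analytic near $z=0$.

**Lemma 3.** *Among parameters with $A$ analytic and $\mu_1\ne\mu_2$, the germs of $b_1$ and $b_2$ at $0$ determine $\alpha$ and $A$. If $A\not\equiv1$, they also determine $\mu$.*

*Proof.* By analyticity, $b_2'\equiv0$ if and only if $A''\equiv0$, that is, $A\equiv1$. In that case $b_k\equiv\alpha_k$.

Suppose that $A\not\equiv1$. The formulas for $a_1'$ and $a_2'$ give
$$-\frac{b_1'(z)}{b_2'(z)}=\frac{1-\mu_2z}{1-\mu_1z}=1+(\mu_1-\mu_2)z+\mu_1(\mu_1-\mu_2)z^2+\cdots,\tag{5}$$
which determines $\mu$. Put $L(x,y)=\ell(\alpha_1x,\alpha_2y)$. Euler's identity for homogeneous functions gives
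$$L(1-\mu_1z,\,1-\mu_2z)=(1-\mu_1z)\,b_1(z)+(1-\mu_2z)\,b_2(z).\tag{6}$$
For $z$ near $0$, the rays through the points on the left fill an open cone. So $L$ is determined on that cone, then on the open quadrant by analyticity, and on its boundary by continuity. Finally, $\alpha_1=L(1,0)$, $\alpha_2=L(0,1)$ and $\ell(x,y)=L(x/\alpha_1,y/\alpha_2)$. ∎

Let two models, one of them starred, give the same law to $(Z,\xi)$. By Lemma 1,
$$\int_s^{s+1}(h_k-h_k^*)=O(s^{-N})\quad\text{for every }N.\tag{7}$$
A first nonzero Taylor coefficient of $b_k-b_k^*$ would contradict (7). Thus $b_k=b_k^*$ near $0$. Lemma 3 gives $A=A^*$, and Lemma 2 gives $u=u^*$. ∎

### 5.2 Proof of Theorem 2

Write $\Omega=\Sigma^{-1}$, $z=1/s$ and $\lambda=(\log s)/(2s)$. Let $V\sim\mathcal N(0,\Sigma)$. With inequalities between vectors read coordinatewise, a change of variables gives
$$\mathbb P(V>\sqrt{2s}\,x)=\frac{e^{-s\,x^\top\Omega x}}{(4\pi s)^{K/2}\sqrt{\det\Sigma}}\int_{\mathbb R_+^K}e^{-t^\top\Omega x-z\,t^\top\Omega t/4}\,dt.$$
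By dominated convergence, the integral is a positive smooth function on $\{\Omega x>0,\ z\ge0\}$. It therefore extends smoothly across $z=0$. Hence
$$-s^{-1}\log\mathbb P(V>\sqrt{2s}\,x)=x^\top\Omega x+K\lambda+zJ_\Sigma(x,z),\tag{8}$$
with $J_\Sigma$ smooth.

For $v$ near $\alpha$, define $x_k$ by $\mathbb P(V_k>\sqrt{2s}\,x_k)=e^{-sv_k}$. Then $x_k\to\sqrt{v_k}$ uniformly, and (8) in dimension one reads $v_k=x_k^2+\lambda+zJ_1(x_k,z)$. Treat $\lambda$ and $z$ as independent variables. By the implicit function theorem, $x_k$ is a smooth function of $(v_k,\lambda,z)$ near $(\alpha_k,0,0)$, equal to $\sqrt{v_k-\lambda}$ when $z=0$.

Substituting in (8) gives $\ell(sv)=s\,\Gamma(v,\lambda,z)$ with $\Gamma$ smooth. Differentiating in $v$ shows that Lemma 1 applies. Taking $v_j=\alpha_j(1-\mu_jz)$ then shows that $h_k(s)=H_k(\lambda,z)$, where $H_k$ is smooth near the origin and
$$H_k(\lambda,0)=\alpha_k\Omega_{kk}+\alpha_k\sum_{j\ne k}\Omega_{kj}\sqrt{\frac{\alpha_j-\lambda}{\alpha_k-\lambda}}.\tag{9}$$

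Take two models with the same law of $(Z,\xi)$, so that (7) holds. Suppose the Taylor series of $H_k-H_k^*$ is not zero. Among its terms of lowest total degree, the one with the highest power of $\lambda$ dominates as $s\to\infty$. This contradicts (7). So the analytic functions (9) coincide for the two models.

The constant $1$ and the functions $\sqrt{(b-\lambda)/(a-\lambda)}$, indexed by ordered pairs of distinct positive numbers, are linearly independent. Indeed, continuation around a point changes the sign of exactly those functions for which the point belongs to $\{a,b\}$. A linear relation therefore splits into one relation for the constant and one for each unordered pair. The two functions attached to an unordered pair are not proportional.

If row $k$ of $\Omega$ has a nonzero off-diagonal entry, it follows that $\alpha_k^*=\alpha_k$. If it has none, then neither has row $k$ of $\Omega^*$. In that case $\Omega_{kk}=\Omega^*_{kk}=1$, and again $\alpha_k^*=\alpha_k$. Now (9) gives $\Omega=\Omega^*$. The Gaussian density is positive, so Lemma 2 gives $u=u^*$. ∎

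### 5.3 A deformation that preserves the data, and proof of Proposition 1

Take a Pareto model with $\mu_1\ne\mu_2$ and an interior $A$, so that $a_1,a_2>0$ on $[0,1]$. Given a small $\psi\in C^\infty[0,1]$, put $\eta=w(1-w)(w_0-w)\psi$. Define $P$ and $Q$ by $P(0)=Q(1)=0$ and
$$P'=-\frac{(1-w_0)\,w^2a_2\,\psi}{1+wa_2\eta},\qquad Q'=\frac{w_0\,(1-w)^2a_1\,\psi}{1-(1-w)a_1\eta}.\tag{10}$$
Let $\Psi(x,y)=(xe^{P(w)},ye^{Q(w)})$, where $w=y/(x+y)$, and $\Psi(0,0)=(0,0)$.

**Lemma 4.** *If $\|\psi\|_{C^1}$ is small enough, then $\ell^*=\ell\circ\Psi^{-1}$ and $u^*=\Psi(u)$ form a model with a smooth Pickands function $A^*$ and with the same $\Lambda_1,\Lambda_2$. Moreover $u_k^*=\alpha_k^*(s-\mu_k)+r_k^*$, where $\alpha_1^*=\alpha_1e^{P(w_0)}$, $\alpha_2^*=\alpha_2e^{Q(w_0)}$ and, for $s>\max_k\mu_k$,*
$$|r_k^*(s)|+|(r_k^{*})'(s)|\le c\,\sup\{|\psi(w)|:\ w\text{ between }w_\theta(s)\text{ and }w_0\}.\tag{11}$$

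*Proof.* Put $\phi=(1-w)e^P+we^Q$ and $W=we^Q/\phi$. The functions $P$ and $Q$ are small in $C^2$, so $W$ is a diffeomorphism of $[0,1]$. The homogeneous map $\Psi$ is therefore invertible, and
$$A^*=(A/\phi)\circ W^{-1}.\tag{12}$$
This function is $C^2$-close to $A$ and equals $1$ at both endpoints. Since $A$ is interior, $A^*$ is convex with slopes in $(-1,1)$. Hence it is a Pickands function.

The map $\Psi$ fixes the axes pointwise. So for $s\le\max_k\mu_k$ we have $u^*=u$, at most one cause acts, and the hazards agree.

For larger $s$, write $w=w_\theta(s)$. The quantity $d=w_0u_1-(1-w_0)u_2$ is a nonzero constant, and
$$u_1=\frac{(1-w)\,d}{w_0-w},\qquad u_2=\frac{w\,d}{w_0-w}.$$
The logarithmic derivatives of these expressions in $w$ are $\frac{1-w_0}{(1-w)(w_0-w)}$ and $\frac{w_0}{w(w_0-w)}$. Thus (10) says precisely that, with derivatives in $s$,
$$(\log u_1^*)'=\frac{(\log u_1)'}{1+wa_2\eta},\qquad(\log u_2^*)'=\frac{(\log u_2)'}{1-(1-w)a_1\eta}.$$
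In particular, the $u_k^*$ are increasing.

Put $e_1=u_1a_1(1+wa_2\eta)$ and $e_2=u_2a_2(1-(1-w)a_1\eta)$. By Lemma 1, $\Lambda_k'=e_k(\log u_k^*)'$. Since $u_1w=u_2(1-w)$, Euler's identity gives $e_1+e_2=\Lambda$.

In the new model, $(\Lambda_k^*)'=e_k^*(\log u_k^*)'$ with $e_k^*=u_k^*\,\partial_k\ell^*(u^*)$. Also $e_1^*+e_2^*=\ell^*(u^*)=\Lambda$. Subtracting the two resulting expressions for $\Lambda'$ gives
$$(e_1-e_1^*)\,\bigl(\log(u_1^*/u_2^*)\bigr)'=0.$$
The ratio $u_2^*/u_1^*=W(w)/(1-W(w))$ has a nonzero derivative in $s$. So $e_k=e_k^*$ and $\Lambda_k=\Lambda_k^*$.

Finally, $r_1^*=u_1(e^{P(w)}-e^{P(w_0)})$, and similarly for $r_2^*$. Both $u_k|w-w_0|$ and $u_k|w_\theta'|$ are bounded, so (11) follows from (10). ∎

We now prove Proposition 1. In case (i), the hazard rates beyond $\mu_1$ are the constants $\alpha_ka_k(w_0)<\alpha_k$. Independent Pareto risks with these indices give the same data.

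In case (ii), apply Lemma 4 with a small $\psi\ge0$ that vanishes near $w_0$ and is not identically zero on either side of it. In case (iii), take a small positive multiple of $(w-w_0)^m$, with $m\ge N$ even. In both cases $P(w_0)<0$ and $Q(w_0)<0$, so both indices change. The remaining claims follow from (11) and (12). ∎

### 5.4 Proof of Proposition 2

Put $\kappa_n=\kappa(\theta_n)$ and $s_n=\kappa_n\beta^{-1}\log n$. The only probabilistic input for the upper bounds is the next lemma, proved in the Appendix.

**Lemma 5.** *With probability tending to one, the following holds for $k=1,2$. For each integer $0\le j\le s_n/\sqrt{\log s_n}$, there is a point $x_j\in[\lceil s_n\rceil+2j,\ \lceil s_n\rceil+2j+1]$ such that*
$$|h_k^{\widehat\theta}(x_j)-h_k^{\theta_n}(x_j)|\le c^{\,j+1}n^{-\kappa_n}\log n.\tag{13}$$

It therefore suffices to prove Proposition 2 and the upper bounds for an arbitrary deterministic sequence $\widehat\theta$ in $\Theta$ that satisfies (13).

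Put $f_{k,n}=b_k^{\widehat\theta}-b_k^{\theta_n}$ and fix an integer $m\ge0$. The nodes $1/x_0,\dots,1/x_m$ are at least $cs_n^{-2}$ apart. The mean value theorem for divided differences gives a point $z_n\in[0,1/s_n]$ with
$$|f_{k,n}^{(m)}(z_n)|\le c_m\,s_n^{2m}\,n^{-\kappa_n}\log n.\tag{14}$$
The right side tends to $0$. So at any limit point $\theta^*$ of $\widehat\theta$, all derivatives of $b_k^{\theta^*}-b_k^\theta$ vanish at $0$. Lemma 3 and the compactness of $\Theta$ conclude the proof. ∎

### 5.5 Proofs of Theorem 3 and Corollary 1

*Upper bound.* We first show that $\theta\mapsto(b_1,b_2)$ has an injective differential. Let a dot denote a directional derivative in $(\alpha,\mu,\tau)$, and suppose that $\dot b_1=\dot b_2=0$ near $0$.

Then (5) gives $\dot\mu=0$. Next, (6) gives $\dot L=0$ on an open cone, hence on the open quadrant. With $w=\alpha_2y/(\alpha_1+\alpha_2y)$,
$$\dot L(1,y)=\dot\alpha_1a_1(w)+\dot\alpha_2\,y\,a_2(w)+(\alpha_1+\alpha_2y)\dot A(w),$$
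which tends to $\dot\alpha_1$ as $y\to0$. So $\dot\alpha_1=0$, and likewise $\dot\alpha_2=0$. It follows that $\dot A=0$, and so $\dot\tau=0$.

The parameter space has finite dimension. Hence, for some $m_0$, the map that sends $\theta$ to the derivatives of $b_1,b_2$ at $0$ of order at most $m_0$ has an injective differential. By Proposition 2, both $\widehat\theta$ and $\theta_n$ tend to $\theta$. So for large $n$ there are $k$ and $m\le m_0$ with
$$|f_{k,n}^{(m)}(0)|\ge c\,|\widehat\theta-\theta_n|.$$
Near $0$ we have $f_{k,n}^{(m+1)}=O(|\widehat\theta-\theta_n|)$, so the same lower bound holds at $z_n$ with a smaller constant. Now (14) gives (i), with $q=2m_0+1$.

Corollary 1 follows from (i), (2) and the identity $\log x_n=\mu_k+\{\log(1/p_n)-r_k(\log x_n)\}/\alpha_k$.

*A two-point bound.* Take the Pareto model with parameter $\theta$, and put $s_n=\kappa\beta^{-1}\log n$. Suppose a second model has the same hazards up to $s_n$. Suppose that beyond $s_n$ its hazard rates satisfy $|\widetilde h_k-h_k|\le\delta_nn^{-\kappa}$, with $\delta_n$ bounded. The Kullback–Leibler divergence between the laws of the two samples is
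$$n\sum_k\int_{s_n}^\infty\mathbb P(\log Z>s)\Bigl(h_k\log\frac{h_k}{\widetilde h_k}-h_k+\widetilde h_k\Bigr)ds\le c\,\delta_n^2.\tag{15}$$
Here we used $h_k(\infty)>0$, $\mathbb P(\log Z>s)\asymp e^{-(\alpha_F+\alpha_C)s}$ and $ne^{-(\alpha_F+\alpha_C)s_n}=n^{2\kappa}$. By Pinsker's inequality, under one of the two models any estimator errs by at least half the difference of the indices, with probability at least $\frac12-c\delta_n$.

*Lower bound.* We use a perturbation of the kind introduced by Hall and Welsh (1984). Replace $u_k(s)$ by $u_k\bigl(s+\delta n^{-\kappa}(s-s_n)_+\bigr)$. The new indices are $\alpha_k(1+\delta n^{-\kappa})$, and the new $\mu_k$ tend to the old ones.

The new remainder is $\alpha_k\delta e^{-\beta s_n}(s_n-s)_+$. It is at most $\alpha_k\delta\beta^{-1}e^{-\beta s}$, so (2) holds for small $\delta$. The hazards change only beyond $s_n$. Since $h_k'(s)=O(s^{-2})$, they change by at most $c\delta n^{-\kappa}$. For small $\delta$, (15) gives (ii). ∎

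### 5.6 Proof of Theorem 4

*Upper bound.* We extrapolate by polynomial interpolation, a classical method for analytic continuation from noisy values (see Demanet and Townsend, 2019). By Proposition 2, $\widehat\theta\to\theta$.

For each $\theta'\in\Theta$, the function $h_k^{\theta'}$ is holomorphic on $w_{\theta'}^{-1}(D)$, a disc on the Riemann sphere. Since $a_1(0)=a_2(1)=1$, this extension satisfies
$$\alpha_1'=h_1^{\theta'}(\mu_2'),\qquad\alpha_2'=h_2^{\theta'}(\mu_1').\tag{16}$$
Use the Möbius coordinate $\zeta=\chi\circ w_\theta$, which vanishes at $s=\infty$, and put
$$F_n=(h_k^{\widehat\theta}-h_k^{\theta_n})\circ\zeta^{-1}.$$
As $\theta'\to\theta$, the Möbius map $w_{\theta'}\circ w_\theta^{-1}$ tends to the identity. So for each $\rho'<1$ and large $n$, the functions $F_n$ are holomorphic and uniformly bounded near $\{|\zeta|\le\rho'\}$.

Fix $\delta\in(0,1)$ and let $m=\lfloor(1-\delta)\kappa\log n/\log\log n\rfloor$. The nodes $\zeta_j=\zeta(x_j)$, $0\le j\le m$, tend uniformly to $0$ and satisfy $|\zeta_j-\zeta_{j'}|\ge c|j-j'|s_n^{-2}$. Let $\Pi_n$ be the polynomial of degree at most $m$ that interpolates $F_n$ at these nodes. By Lagrange's formula and (13),
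$$\sup_{|\zeta|\le1}|\Pi_n|\le n^{-\kappa+o(1)}\sum_{j=0}^m\frac{(cs_n^2)^m}{j!\,(m-j)!}=n^{-\kappa+o(1)}\,\frac{(2cs_n^2)^m}{m!}=n^{-\delta\kappa+o(1)}.$$
The last step uses $\log m\sim\log s_n\sim\log\log n$.

With $\omega(\zeta)=\prod_j(\zeta-\zeta_j)$, Hermite's formula reads
$$F_n(\zeta)-\Pi_n(\zeta)=\frac1{2\pi\mathrm i}\oint_{|v|=\rho'}\frac{\omega(\zeta)}{\omega(v)}\,\frac{F_n(v)}{v-\zeta}\,dv.$$
For $|\zeta|\le\rho<\rho'$, its modulus is at most $(\rho/\rho'+o(1))^m$. Now $\rho'<1$ is arbitrary, and $n^{-\delta\kappa/2}=o(\rho^m)$. Hence
$$\sup_{|\zeta|\le\rho}|F_n|\le(\rho+o(1))^m\qquad\text{for every }\rho\in(0,1).\tag{17}$$

Apply (17) on small discs. By Cauchy's estimates, the first three derivatives of $f_{k,n}$ at $0$ are $O(\rho^m)$ for every $\rho>0$. Since $A''(w_0)>0$, we have $b_2'(0)\ne0$. So (5) expresses $\mu$ as a locally smooth function of the first three derivatives of $b_1$ and $b_2$ at $0$. Thus $|\widehat\mu-\mu_n|=O(\rho^m)$ for every $\rho>0$.

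Finally, $\zeta(\mu_{2,n})\to\chi(0)$ and $\zeta(\mu_{1,n})\to\chi(1)$. By (16) and (17),
$$|\widehat\alpha_k-\alpha_{k,n}|\le(e^{-g_k}+o(1))^m+c\,|\widehat\mu-\mu_n|\le(e^{-g_k}+o(1))^m.$$
Taking $\delta$ small proves (i).

*Lower bound.* Choose $R'>R$ such that $A$ is holomorphic on the disc $|w-\frac12|<R'$. Let $\widetilde\chi$ be defined like $\chi$, with $R'$ in place of $R$. Put $s_n=\kappa\beta^{-1}\log n$, fix $\delta>0$, and let $m$ be the smallest even integer above $(1+\delta)\beta s_n/\log s_n$.

Apply Lemma 4 to the Pareto model with parameter $\theta$, taking $\psi=\widetilde\chi^{\,m}$. On a fixed disc containing $\overline D$ in its interior, $\psi$, $P$ and $Q$ are holomorphic for large $n$ and tend uniformly to $0$. So $W$ tends to the identity there, and it has a holomorphic inverse near $\overline D$. By (12), $A^*\to A$ uniformly on $\overline D$. Hence $\theta^*=(\alpha^*,\mu,A^*)$ lies in $\Theta$ for large $n$ and tends to $\theta$.

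The function $|\widetilde\chi|$ is smaller than $1$ on $[0,1]$ and increases away from $w_0$ on both sides. So (11) gives constants $\rho<1$ and $c_0$ such that
$$|r_k^*(s)|+|(r_k^*)'(s)|\le c\,\min(\rho,c_0/s)^m\qquad(s\ge s_0).$$
The function $m\log(s/c_0)-\beta s$ is concave, and it tends to $+\infty$ both at $s=ec_0$ and at $s=s_n+1$. It follows that the last bound is $o(e^{-\beta s})$ uniformly on $[s_0,s_n+1]$. It is also $o(n^{-\kappa})$ uniformly on $[s_n,\infty)$.

Multiply $r_k^*$ by the function that equals $1$ up to $s_n$, vanishes after $s_n+1$, and is linear in between. Keep $\ell^*$. For large $n$, the resulting margins are nondecreasing and satisfy (2), and the parameter is $\theta^*$. By Lemmas 1 and 4, the hazards of this model equal those of the Pareto model up to $s_n$. Beyond $s_n$ they differ by $o(n^{-\kappa})$. So (15) applies with $\delta_n\to0$.

It remains to separate the indices. For any fixed $w'\in(0,w_0)$, (10) gives
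$$|\alpha_1^*-\alpha_1|\ge c\int_0^{w'}w^2\,\widetilde\chi(w)^m\,dw\ge c\,|\widetilde\chi(w')|^m.$$
Here $m\sim(1+\delta)\kappa\log n/\log\log n$. Moreover, $-\log|\widetilde\chi(w')|$ is arbitrarily close to $g_1$ when $w'$ and $R'-R$ are small. Taking $\delta$ small proves (ii) for $k=1$. For $k=2$, use $Q$ and a point $w'$ close to $1$. ∎

## 6. Appendix

**Proof of Lemma 1.** The vector $E$ has a density, and $\log T_k=u_k^{-1}(E_k)$ almost surely, with $u_k^{-1}$ the generalised inverse. So for $j\ne k$, the event $E_j=u_j(\log T_k)$ is null. Ties are therefore null, and the events $\{T_j>T_k\}$ and $\{E_j>u_j(\log T_k)\}$ agree almost surely.

Conditioning on $E_k$ gives
$$\mathbb P(\log X\in ds,\ \mathcal C=k)=p_k(u(s))\,du_k(s),\tag{18}$$
where
$$p_k(x)=e^{-x_k}\,\mathbb P(E_j>x_j\text{ for all }j\ne k\mid E_k=x_k).$$
On the open orthant, $p_k=e^{-\ell}\partial_k\ell$. This proves the formula for $d\Lambda_k$.

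In that formula, replace $\partial_k\ell(u)$ by $h_k/\alpha_k$. The Hessian of $\ell$ and the increment of $u_k$ over $[s,s+1]$ are bounded, so the error has the stated order. What remains is $\int h_k\,ds+\alpha_k^{-1}\int h_k\,dr_k$. Since $h_k$ and $h_k'$ are bounded, integration by parts shows that the last term has the stated order too. ∎

**Proof of Lemma 2.** Let $u$ and $u^*$ give the same measures (18), and put $v_k=\max(u_k,u_k^*)$. These functions are continuous and nondecreasing, and
$$dv_k=\mathbb I_{u_k\ge u_k^*}\,du_k+\mathbb I_{u_k<u_k^*}\,du_k^*.$$
The function $p_k$ is nonincreasing in each $x_j$ with $j\ne k$. Therefore
$$p_k(v)\,dv_k\le\mathbb I_{u_k\ge u_k^*}\,p_k(u)\,du_k+\mathbb I_{u_k<u_k^*}\,p_k(u^*)\,du_k^*=p_k(u)\,du_k.$$
Sum over $k$, integrate up to $s$, and apply (18) to the models $(\ell,v)$ and $(\ell,u)$. This gives $1-e^{-\ell(v(s))}\le1-e^{-\ell(u(s))}$. Since $v\ge u$ and $\ell$ is strictly increasing, $v=u$. By symmetry, $v=u^*$. ∎

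**Proof of Lemma 5.** Put $v_i=\mathbb EY_i$. The function $\ell$ is homogeneous and $1$-Lipschitz in each variable. So (2) gives, uniformly for $i\ge s_n$ and with $\alpha_F$ taken at $\theta_n$,
$$v_i\asymp ne^{-(\alpha_F+\alpha_C)i}=n^{2\kappa_n}e^{-(\alpha_F+\alpha_C)(i-s_n)}.\tag{19}$$
Let $I$ be the set of integers $i\ge s_n$ with $v_i\ge\frac12\log^2n$. It has $O(\log n)$ elements. By Chebyshev's inequality and a union bound, the following holds with probability tending to one:

- $v_i/2\le Y_i\le2v_i$ for all $i\in I$;
- $Y_i<\log^2n$ at the first integer after $I$, and hence at all later ones.

Let $\Delta_k(i)=\Lambda_k(i+1)-\Lambda_k(i)$. Let $Y(s)$ be the number at risk at logarithmic time $s$, and let $M_k$ be the compensated counting process of cause $k$. Its predictable variation is $\int Y\,d\Lambda_k$ (Andersen et al., 1993). On $\{Y_i\ge v_i/2\}$,
$$\widehat\Delta_k(i)-\Delta_k(i)=\int_i^{i+1}\frac{\mathbb I_{Y(s)\ge v_i/2}}{Y(s)}\,dM_k(s).$$
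The right side has second moment at most $2\Delta_k(i)/v_i\le c/v_i$. By Chebyshev's inequality and a union bound, with probability tending to one,
$$|\widehat\Delta_k(i)-\Delta_k(i)|\le\frac{\log n}{\sqrt{2v_i}}\le\frac{\log n}{\sqrt{Y_i}}\qquad(i\in I,\ k=1,2).$$

By Lemma 1 and (2), $|\Delta_k(i)-\int_i^{i+1}h_k^{\theta_n}|\le cn^{-\kappa_n}$ for $i\ge s_n$. By (19), this is smaller than $\log n/\sqrt{Y_i}$ on $I$ for large $n$. Consequently $i(\widehat\theta)\le i(\theta_n)\le\lceil s_n\rceil$.

The integers $i=\lceil s_n\rceil+2j$ in the statement have $v_i=n^{2\kappa_n+o(1)}$. So the inequality in (4) holds at each of them, for both $\widehat\theta$ and $\theta_n$. Subtracting gives
$$\Bigl|\int_i^{i+1}\bigl(h_k^{\widehat\theta}-h_k^{\theta_n}\bigr)\Bigr|\le\frac{4\log n}{\sqrt{v_i/2}}.$$
The mean value theorem and (19) give (13). ∎
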